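# UNTUNED CONVEX AUGMENTATION HAS A UNIVERSAL SAMPLE-SIZE MULTIPLIER ON LOCALLY FLAT DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SMOTE interpolates between each of $n$ real points and its $k$ nearest neighbours, usually with a small fixed $k$. We ask how many real points its output is worth in the Wasserstein distance $W_1$. Suppose the data distribution has compact support of dimension $m\ge3$ and is flat at small scales. This holds for every density on a bounded subset of $\mathbb R^m$ or on a compact $m$-dimensional $C^1$ manifold. For every fixed $k$-NN mixing rule, we prove that the error of the output divided by that of the sample converges almost surely to a constant $\Lambda^{-1/m}$ that depends only on $m$ and the rule. The output is thus asymptotically worth $\Lambda n$ real points.

For the synthetic distribution of SMOTE, $\Lambda>1$ for all but finitely many pairs $(m,k)$. When $m\to\infty$ after $n$, with $k$ fixed, $\Lambda$ is asymptotic to an explicit multiple of $\sqrt m$, about $1.18\sqrt m$ for $k=5$. In the same limit, a training set with a fixed number $N$ of synthetic points per real point has $\Lambda\to N+1$. Finally, for Ahlfors regular distributions of dimension above two, some choice of $k$ makes the expected error of the synthetic distribution negligible against that of the sample if and only if the distribution is flat at small scales.

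## 1 INTRODUCTION

Convex interpolation is one of the simplest ways to manufacture training data. SMOTE (Chawla et al., 2002) draws points on segments between neighbours, simplicial SMOTE (Kachan et al., 2025) uses simplices, and mixup (Zhang et al., 2018) joins arbitrary pairs. Most theory for SMOTE treats interpolation as a cost. Its output is consistent (Kamalov et al., 2026), at fixed $k$ it approaches copies of the real points (Sakho et al., 2024), and its risk bounds pay for the displacement (Ahmad et al., 2025; Xia & Klusowski, 2026).

Anonymous (2026), our starting point, proved that interpolation can be a gain: tuned SMOTE converges in $W_1$ faster than the empirical measure. That theorem needs a $C^2$ density bounded below on a full-dimensional domain, a split sample, and $k$ growing as a power of $n$. When $k$ or the number of synthetic points per real point is fixed, as in practice, only a constant factor is at stake, and their bound shows no gain unless $k$ is exponential in the dimension. Their experiments nevertheless contain a regularity that a rate cannot explain. With $k=5$, the error is $0.92$ times that of the sample for a mixture of bumps in the 3-cube, and $0.93$ times for a bent 3-sphere in each of $\mathbb R^8$, $\mathbb R^{16}$ and $\mathbb R^{32}$.

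Constants in $W_1$ are delicate even without augmentation. Dobrić & Yukich (1995) stated the limit for two-sample matching with a general density. Barthe & Bordenave (2013) found a gap in the proof and reduced the problem to the equality of two constants defined by different boundary conditions. Such equalities were recently proved by Huesmann & Wachtel (2026), and by Xu (2026) for the quadratic cost. Talagrand (1992) found the leading growth of the matching constant with the dimension. To convert an error into a sample size in dimension $m$, one needs the constant to relative precision $o(1/m)$, and here one needs it for a dependent, singular random measure.

We make three contributions, all for the unsplit algorithm.

**A universal multiplier.** On data that are flat at small scales, with $m\ge3$, every fixed rule has a limiting error ratio that ignores the density, the shape of the support and the ambient dimension (Theorem A). The density need not be continuous, bounded or bounded below.

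**The size of the multiplier.** On such data, the synthetic distribution of SMOTE eventually beats its sample for all but finitely many $(m,k)$. Its multiplier tends to infinity with the dimension, and we find its exact asymptotics at fixed $k$. We do the same for finite training sets (Theorem B).

**Flatness is necessary.** Among Ahlfors regular distributions of dimension above two, tuning $k$ can make the error ratio vanish exactly when the distribution is flat at small scales (Theorem C).

## 2 SETUP

Let $X_1,\dots,X_n$ be i.i.d. from $\mu_0$ on $\mathbb R^d$, with empirical measure $\hat\mu_n$. Put $X_{i,0}=X_i$ and let $X_{i,1},\dots,X_{i,k}$ be its nearest neighbours in order, with ties broken by index. Write $R_i=|X_{i,k}-X_i|$.

**Definition 2.1 (Mixing rule).** A *$k$-NN mixing rule* $\xi$ is the law of a random probability measure on $\{u\in[0,1]^{k+1}:\sum_j u_j=1\}$. Each *base* $X_i$ receives an independent *mark* with this law, and $\Phi_i$ is the image of the mark under $u\mapsto\sum_ju_jX_{i,j}$. The output is $\hat\nu_n=\frac1n\sum_i\Phi_i$.

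This allows any arity and any distribution of weights. Our main examples are the following.

- **SMOTE$(k,\infty)$**, the *synthetic distribution*: $\Phi_i$ is the average of the uniform distributions on the $k$ segments $[X_i,X_{i,j}]$.
- **SMOTE$(k,N)$**, the *training set*: $\Phi_i$ gives mass $1/(N+1)$ to $X_i$ and to each of $N$ independent draws from that average. The case $N=0$ is $\hat\mu_n$.

Let $\omega_m$ be the volume of the unit ball of $\mathbb R^m$. For an $m$-dimensional linear subspace $V$ put $\mathrm{vol}_V=\mathcal H^m|_V/\omega_m$, so that a ball of radius $t$ in $V$ has mass $t^m$. The *blow-up* of $\mu_0$ at $z$ and scale $t$ is $\mu_{z,t}(A)=t^{-m}\mu_0(z+tA)$.

**Assumption 1 (Flat at small scales).** For an integer $m\ge3$:

(a) the support of $\mu_0$ is covered by $Ct^{-m}$ balls of radius $t$, for every $t\in(0,1]$;

(b) with $Z\sim\mu_0$, every sequence $t\to0$ has a subsequence along which $\mu_{Z,t}$ converges in law, in the vague topology, to $\theta\,\mathrm{vol}_V$ for a random $\theta\in(0,\infty)$ and a random $m$-dimensional subspace $V$.

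**Example 2.2.** Let $\mu_0=f\mathcal H^m$ be carried by finitely many Lipschitz images of $[0,1]^m$, with $f$ any probability density. Then (a) is immediate. Part (b) holds with $\theta=\omega_mf(Z)$, because a rectifiable measure has an approximate tangent plane almost everywhere (Ambrosio et al., 2000, Theorem 2.83). This includes all densities on bounded subsets of $\mathbb R^m$ and on compact $C^1$ manifolds.

## 3 MAIN RESULTS

**Theorem A (Universality).** *For every $m\ge3$ and every mixing rule $\xi$ there is a finite constant $c_m(\xi)$, with a positive value $c_m$ for the empirical measure, such that the following holds. For every $d$ and every $\mu_0$ satisfying Assumption 1,*
$$\frac{W_1(\hat\nu_n,\mu_0)}{W_1(\hat\mu_n,\mu_0)}\longrightarrow\frac{c_m(\xi)}{c_m}\quad\text{almost surely},\tag{1}$$
*and the ratio of the expectations has the same limit. In the setting of Example 2.2, almost surely,*
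$$n^{1/m}W_1(\hat\nu_n,\mu_0)\longrightarrow c_m(\xi)\,\omega_m^{-1/m}\int f^{1-1/m}\,d\mathcal H^m.\tag{2}$$

We call $\Lambda=(c_m/c_m(\xi))^m\in(0,\infty]$ the *multiplier* of the rule. By (2), the output built from $n$ points has the asymptotic error of $\Lambda n$ real points. The asymptotic ranking of fixed rules is therefore the same for all distributions of a given dimension that satisfy Assumption 1. Write $\Lambda(m,k,N)$ for the multiplier of SMOTE$(k,N)$.

**Theorem B (What SMOTE is worth).**

(i) *There is an absolute constant $c>0$ such that $\Lambda(m,k,\infty)\ge c\sqrt m$ for all $m\ge3$ and $k\ge1$. For each $m\ge3$, $\Lambda(m,k,\infty)\to\infty$ as $k\to\infty$.*

(ii) *Fix $k\ge1$ and $N<\infty$, and put $p_k=1-4^{-k}\binom{2k}k$. As $m\to\infty$,*
$$\Lambda(m,k,N)\longrightarrow N+1,\qquad \Lambda(m,k,\infty)\sim\frac{k}{2^{p_k}}\sqrt{\frac m{2\pi}}.\tag{3}$$

In the first limit, each synthetic point is worth exactly one real point. In the second, a segment is worth $\sqrt{m/2\pi}$ points. The factor $2^{-p_k}$ is the loss from segments used by both endpoints, since $p_k$ is the limiting probability that a neighbour relation is mutual. The two theorems immediately give the following.

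**Corollary 3.1.** *For all but finitely many pairs $(m,k)$ with $m\ge3$, and every $\mu_0$ satisfying Assumption 1, SMOTE$(k,\infty)$ almost surely has $W_1(\hat\nu_n,\mu_0)<W_1(\hat\mu_n,\mu_0)$ for all large $n$. The same holds for SMOTE$(k,N)$ with $1\le N<\infty$ once $m\ge m_0(k,N)$.*

So an exponentially large $k$ is not needed for a gain. By (i), a slowly growing $k$ even drives the error ratio to zero, without any smoothness. The last theorem is the converse. Call $\mu_0$ *Ahlfors $s$-regular* if its support $E$ is compact and $C^{-1}t^s\le\mu_0(B(x,t))\le Ct^s$ for $x\in E$ and $0<t\le1$.

**Theorem C (Flatness is necessary and sufficient).** *Let $\mu_0$ be Ahlfors $s$-regular with $s>2$, and let $\hat\nu_{n,k}$ be the output of SMOTE$(k,\infty)$. Then*
$$\min_{1\le k<n}\frac{\mathbb EW_1(\hat\nu_{n,k},\mu_0)}{\mathbb EW_1(\hat\mu_n,\mu_0)}\longrightarrow0\tag{4}$$
*if and only if $s$ is an integer and Assumption 1 holds with $m=s$. If $s$ is not an integer, there is $c>0$ such that $\mathbb EW_1(\hat\nu_{n,k},\mu_0)\ge c(k/n)^{1/s}$ for all $1\le k<n$.*

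**Proof ideas.** At scale $n^{-1/m}$ the sample looks like a Poisson process on a plane, as in the limit theory of Penrose & Yukich (2013). Since $W_1$ is not local, we bound it from both sides by averages of local problems and show that their constants agree.

For Theorem B(i), we smooth the output over small balls and remove the remaining imbalance at a cost of order $1/m$. For (ii), we assign each location to a nearby atom or segment by a weighted Voronoi rule, whose cells have almost the required masses.

For Theorem C, a small error lets us iterate the mixing operation, so whole simplices lie near the support. This forces the support to be close to planes. Averaging along segments then forces the mass to be locally uniform on them.

## 4 LIMITATIONS AND CONCLUSION

We do not identify the exceptional pairs in Corollary 3.1, so it does not certify a particular small case such as $m=3$, $k=5$. Theorem B(ii) takes $n\to\infty$ before $m\to\infty$ and says nothing about samples that are small for their dimension. The error ratio is $\Lambda^{-1/m}$, so in high dimension a large multiplier is a small relative reduction of the error. The multiplier measures accuracy in $W_1$ and does not by itself imply better classification. Theorem C concerns pairs and Ahlfors regular distributions.

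Within these limits, the value of local convex augmentation is set by geometry. On flat data it is a constant of the rule and the intrinsic dimension, and on regular data that are not flat no tuning of $k$ makes the error ratio tend to zero.

## REFERENCES

T. Ahmad, M. M. Kalan, F. Portier, and G. Stupfler. Concentration and excess risk bounds for imbalanced classification with synthetic oversampling. arXiv:2510.20472, 2025.

K. Alishahi and M. Sharifitabar. Volume degeneracy of the typical cell and the chord length distribution for Poisson–Voronoi tessellations in high dimensions. *Adv. Appl. Probab.*, 40, 2008.

L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

Anonymous. Tuned convex augmentation beats the sample it is built from. Submission to ICLR 2027, 2026.

F. Barthe and C. Bordenave. Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV*, 2013.

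N. V. Chawla, K. W. Bowyer, L. O. Hall, and W. P. Kegelmeyer. SMOTE: Synthetic minority over-sampling technique. *JAIR*, 16, 2002.

L. H. Y. Chen. Poisson approximation for dependent trials. *Ann. Probab.*, 3, 1975.

V. Dobrić and J. E. Yukich. Asymptotics for transportation cost in high dimensions. *J. Theoret. Probab.*, 8, 1995.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40, 1969.

F. Golse, P.-L. Lions, B. Perthame, and R. Sentis. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*, 76, 1988.

M. Huesmann and K.-T. Sturm. Optimal transport from Lebesgue to Poisson. *Ann. Probab.*, 41, 2013.

M. Huesmann and A. Wachtel. Asymptotic transportation cost of the optimal matching subject to different boundary conditions. arXiv:2611.17066, 2026.

O. Kachan, A. Savchenko, and G. Gusev. Simplicial SMOTE: Oversampling solution to the imbalanced learning problem. *KDD*, 2025.

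F. Kamalov, H. Sulieman, and W. Pedrycz. Theoretical convergence of SMOTE-generated samples. arXiv:2601.01927, 2026.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.

M. D. Penrose and J. E. Yukich. Limit theory for point processes in manifolds. *Ann. Appl. Probab.*, 23, 2013.

A. Sakho, E. Malherbe, and E. Scornet. Do we need rebalancing strategies? A theoretical and empirical study around SMOTE and its variants. arXiv:2402.03819, 2024.

M. F. Schilling. Mutual and shared neighbor probabilities: finite- and infinite-dimensional results. *Adv. Appl. Probab.*, 18, 1986.

C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5, 1977.

M. Talagrand. Matching random samples in many dimensions. *Ann. Appl. Probab.*, 2, 1992.

E. Xia and J. M. Klusowski. Classification imbalance as transfer learning. arXiv:2601.10630, 2026.

Y. Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509, 2026.

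H. Zhang, M. Cisse, Y. N. Dauphin, and D. Lopez-Paz. mixup: Beyond empirical risk minimization. *ICLR*, 2018.

# APPENDIX

Section A constructs the constants and Section B proves Theorem A. Sections C and D prove the two parts of Theorem B, and Section E proves Theorem C. Balls are open, $B_L=B(0,L)$, and $\nu(\varphi)=\int\varphi\,d\nu$. "With high probability" means with probability tending to one.

## A THE POISSON MODEL

Let $\eta$ be a Poisson process on $\mathbb R^m$ with intensity $\mathrm{vol}=dx/\omega_m$ and independent marks of law $\xi$. Define $\Phi_x$ and $R_x$ for $x\in\eta$ as in Section 2, and put $\nu=\sum_x\Phi_x$ and $\sigma=\nu-\mathrm{vol}$. By the Mecke formula, $\mathbb E\nu=\mathrm{vol}$, and the radius $R$ of a typical base satisfies $R^m\sim\mathrm{Gamma}(k,1)$. An object is *covariant* if it is a function of $\eta$ that commutes with translations.

Fix a smooth radial $\chi$ with values in $[0,1]$, equal to $1$ on $B_{1/2}$ and to $0$ outside $B_1$, and put $\chi_L=\chi(\cdot/L)$. With suprema over 1-Lipschitz $\varphi$, define
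$$D_L=\sup_{\varphi=0\text{ off }B_L}\sigma(\varphi),\qquad T_L=\sup_{\varphi(0)=0}\Big[\sum_{x\in\eta}\chi_L(x)\Phi_x(\varphi)-\mathrm{vol}(\chi_L\varphi)\Big].$$
Put $\bar D(L)=\mathbb ED_L/L^m$, $\bar T(L)=\mathbb ET_L/\mathrm{vol}(\chi_L)$, and
$$c_m(\xi):=\liminf_{L\to\infty}\bar D(L).$$

The next lemma is a $W_1$ form of the equality of boundary conditions of Huesmann & Wachtel (2026), and its averaging step follows Huesmann & Sturm (2013). We give a direct proof because our weights are attached to bases.

**Lemma A.1.** *If $c_m(\xi)<\infty$, then $\limsup_{L\to\infty}\bar T(L)\le c_m(\xi)$, and $\bar T$ is bounded.*

*Proof.* Since $\bar T(L)\le2L+\mathbb ER$, the second claim follows from the first.

**Step 1: a stationary flux.** Take $L_j\to\infty$ with $\bar D(L_j)\to c_m(\xi)$. By the Hahn–Banach and Riesz theorems, there is a vector measure $J_j$ of total variation at most $D_{L_j}$ such that $\sigma(\psi)=\int\nabla\psi\cdot dJ_j$ for $\psi\in C_c^1(B_{L_j})$. The admissible measures form a weak-$*$ compact set, so $J_j$ can be chosen measurably.

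Recentre $(\eta,J_j)$ at an independent uniform point of $B_{L_j}$. Then, with probability $1/2$, apply $x\mapsto-x$ to both positions and vectors. This preserves the law of $\eta$ and gives $\mathbb E|J_j|\le\bar D(L_j)\,\mathrm{vol}$.

The pairs are therefore tight. As the law of $\eta$ is fixed, the measurable function $\sigma$ of $\eta$ can be included in the convergence. A subsequential limit $(\eta,J)$ is invariant in law under translations and the reflection, and satisfies
$$\sigma(\psi)=\int\nabla\psi\cdot dJ\quad(\psi\in C_c^1(\mathbb R^m)),\qquad\mathbb E|J|\le c_m(\xi)\,\mathrm{vol}.$$
These properties survive when $J$ is replaced by $\mathbb E[J\mid\eta]$, so we take $J$ to be a function of $\eta$.

**Step 2: the cutoff.** It suffices to consider smooth $\varphi$ in $T_L$. Let $b_x=\int(y-x)\Phi_x(dy)$ and $J'=J-\sum_xb_x\delta_x$. For $|y-x|\le R_x$, Taylor's formula gives
$$\big|(\chi_L(x)-\chi_L(y))\varphi(y)+\varphi(x)\nabla\chi_L(x)\cdot(y-x)\big|\le C\Big(\frac{R_x^2}L+\frac{R_x^3}{L^2}\Big)\mathbf 1_{\{|x|\le L+R_x\}}.$$
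The sum of the right side over $x\in\eta$ has expectation $O(L^{m-1})$. Applying Step 1 to $\psi=\chi_L\varphi$,
$$\mathbb ET_L\le c_m(\xi)\,\mathrm{vol}(\chi_L)+\mathbb E\sup_\varphi\Big|\int\varphi\nabla\chi_L\cdot dJ'\Big|+O(L^{m-1}).$$

The measure $J'$ is stationary with finite intensity. It has mean zero by reflection, and it is ergodic because $\eta$ is. The mean ergodic theorem gives $L^{-m}\int G(x/L)\cdot dJ'(x)\to0$ in $L^1$ for each continuous compactly supported field $G$. The fields $G(u)=L^{-1}\varphi(Lu)\nabla\chi(u)$ are uniformly bounded, uniformly Lipschitz and supported in $\bar B_1$. They form a totally bounded family, so a finite net shows that the middle term is $o(L^m)$. ∎

For a transport plan $\gamma$, its *traffic measure* is $\tau=\int\mathcal H^1|_{[x,y]}\,\gamma(dx,dy)$. If $\varphi$ is 1-Lipschitz and vanishes off a ball $B$, then
$$\int|\varphi(x)-\varphi(y)|\,d\gamma\le\tau(B).\tag{5}$$

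**Lemma A.2.** (a) *Suppose a covariant plan carries $\nu$ to $g\,\mathrm{vol}$ at mean cost $\kappa$ per unit mass, and $g-1=\operatorname{div}F$ for a covariant field $F$. Then $c_m(\xi)\le\kappa+\mathbb E|F(0)|$.*

(b) *If $\varphi$ is covariant, 1-Lipschitz and bounded by a constant, then $c_m(\xi)\ge|\mathbb E\int_{B_1}\varphi\,d\sigma|$.*

*Proof.* (a) By (5), $D_L\le\tau(B_L)+\int_{B_L}|F|\,d\mathrm{vol}$, and $\mathbb E\tau=\kappa\,\mathrm{vol}$.

(b) Clip $\pm\varphi$ between $-(L-|x|)_+$ and $(L-|x|)_+$. Inside $B_L$ this changes it only on a shell of bounded width, which contributes $O(L^{m-1})$. ∎

## B PROOF OF THEOREM A

Put $r=n^{-1/m}$. We work along a subsequence on which $\mu_{Z,r}$ converges in law to $\theta\,\mathrm{vol}_V$, with $Z$ independent of the sample, and show that
$$r^{-1}\mathbb EW_1(\hat\nu_n,\mu_0)\to c_m(\xi)\,\mathbb E\theta^{-1/m}.\tag{6}$$
Throughout, $L\ge1$ is fixed and $\ell=Lr$.

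**Step 1: covering estimates.** A set of diameter less than $t$ contributes at most $1$ to $\int\mu_0(dx)/\mu_0(B(x,t))$. Hence, for bounded $t$ and all $z$,
$$\int\frac{\mu_0(dx)}{\mu_0(B(x,t))}\le Ct^{-m},\qquad\int_{B(z,t)}\frac{\mu_0(dx)}{\mu_0(B(x,t/2))}\le C.\tag{7}$$
Fatou's lemma gives $\mathbb E\theta^{-1}<\infty$, so $0<\mathbb E\theta^{-1/m}<\infty$. For $M\sim\mathrm{Bin}(n-1,p)$ we have $\mathbb P(M<k)\le k\,\mathbb E(M+1)^{-1}\le k/(np)$. Therefore
$$\mathbb P(R_i>t)\le Ck(r/t)^m,\tag{8}$$
and $\mathbb ER_i^2\le Cr^2$ for fixed $k$, because $m>2$.

**Step 2: the local limit.** By Skorokhod's representation we may assume that $\mu_{Z,r}$ converges almost surely. Given $Z$, the points $(X_i-Z)/r$ form a binomial process with intensity $\mu_{Z,r}$. With their marks, they converge in law to a marked Poisson process of intensity $\theta\,\mathrm{vol}_V$. The limit has infinitely many points and no tied distances. The neighbour lists and the rescaled $\Phi_i$ of the bases in any bounded window therefore converge too. Dilating $V$ by $\theta^{1/m}$ turns the limit into the model of Section A.

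**Step 3: the lower bound.** Replace $\Phi_i$ by $\delta_{X_i}$ whenever $R_i>Kr$, and call the result $\hat\nu_n^K$. By (8), $\mathbb EW_1(\hat\nu_n^K,\hat\nu_n)\le Cr/K$.

Let $D^{(n)}(z)$ be the supremum of $(\hat\nu_n^K-\mu_0)(\varphi)$ over 1-Lipschitz $\varphi$ vanishing off $B(z,\ell)$. Put $M^{(n)}(z)=\sup_{y\in B(z,\ell)}\mu_0(B(y,\ell))$. If $\tau$ is the traffic measure of an optimal plan, (5) and Fubini's theorem give
$$\int\frac{D^{(n)}}{M^{(n)}}\,d\mu_0\le\int\tau(dy)\int_{B(y,\ell)}\frac{\mu_0(dz)}{\mu_0(B(y,\ell))}\le W_1(\hat\nu_n^K,\mu_0).$$

Only bases within $(K+L)r$ of $z$ affect $D^{(n)}(z)$, and the rescaled test functions form a compact class. Every test function on $V$ is the restriction of one on $\mathbb R^d$, by Lipschitz extension and clipping. By Step 2, $nD^{(n)}(Z)/r$ converges in law to the truncated version of $\theta^{-1/m}D_{L\theta^{1/m}}$, jointly with $nM^{(n)}(Z)\to\theta L^m$.

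In the Poisson limit only finitely many bases reach the window, so the truncation has no effect for large $K$. Apply Fatou's lemma as $n\to\infty$, then as $K\to\infty$, then as $L\to\infty$:
$$\liminf_n r^{-1}\mathbb EW_1(\hat\nu_n,\mu_0)\ge\liminf_L\mathbb E\big[\theta^{-1/m}\bar D(L\theta^{1/m})\big]\ge c_m(\xi)\,\mathbb E\theta^{-1/m}.$$

**Step 4: a partition of unity.** For $x$ in the support, put
$$a(x,z)=\frac{\chi_\ell(x-z)}{\int\chi_\ell(x-z')\,\mu_0(dz')},\qquad P(x,dz)=a(x,z)\,\mu_0(dz),$$
$$T^{(n)}(z)=\sup_{\mathrm{Lip}\,\varphi\le1,\ \varphi(z)=0}\Big[\frac1n\sum_ia(X_i,z)\Phi_i(\varphi)-\int a(x,z)\varphi(x)\,\mu_0(dx)\Big].$$
Since $P$ is a Markov kernel, writing $\varphi=(\varphi-\varphi(z))+\varphi(z)$ gives
$$W_1(\hat\nu_n,\mu_0)\le\int T^{(n)}d\mu_0+W_1(\hat\mu_nP,\mu_0P).\tag{9}$$

For the last term, approximate a test function by functions constant on dyadic cubes, down to side about $\ell$. We have $\operatorname{Var}(\hat\mu_nP(Q))\le\mu_0P(Q)/n$, and at most $Ct^{-m}$ cubes of side $t$ meet the support. That level therefore costs at most $Cn^{-1/2}t^{1-m/2}$ in expectation. The remainder costs $C\ell$ times the total variation, whose mean is at most $(n^{-1}\iint a^2\,d\mu_0\,d\mu_0)^{1/2}\le C(n\ell^m)^{-1/2}$ by (7). Summing,
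$$\mathbb EW_1(\hat\mu_nP,\mu_0P)\le CrL^{1-m/2}.\tag{10}$$

**Step 5: the upper bound.** Put $U_j=\frac1n\sum_ia(X_i,Z)(R_i/r)^j$. By (7), $T^{(n)}(Z)/r\le L(U_0+C)+U_1$ and $\mathbb EU_0^2\le C$. By (8), $\mathbb EU_2\le C$. Since $U_1\le(U_0U_2)^{1/2}$, the variables $T^{(n)}(Z)/r$ are uniformly integrable.

In rescaled coordinates, both the bases and $\mu_{Z,r}$ are weighted by
$$\alpha_n(x)=\chi_L(x)\Big/\int\chi_L(x-y)\,\mu_{Z,r}(dy).$$
The denominator converges locally uniformly. Its limit is positive on $\{\chi_L>0\}$ and equals $\theta\,\mathrm{vol}(\chi_L)$ on $V$. By (7), the region $\{\chi_L\le\varepsilon\}$ has $\alpha_n\mu_{Z,r}$-mass at most $C\varepsilon$. Step 2 and uniform integrability thus give
$$r^{-1}\mathbb ET^{(n)}(Z)\to\mathbb E\big[\theta^{-1/m}\bar T(L\theta^{1/m})\big].$$
With (9), (10) and Step 3, this first shows that $c_m(\xi)<\infty$. Letting $L\to\infty$ and using Lemma A.1 with the reverse Fatou lemma then proves (6).

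**Step 6: conclusion.** For the empirical measure, Lemma A.2(b) with $\varphi=\min\{\operatorname{dist}(\cdot,\eta),1\}$ gives
$$c_m\ge\int_0^1e^{-t^m}dt\ge\frac m{m+1}.\tag{11}$$
Every subsequence has a further subsequence on which (6) holds for both rules, with the same $\theta$. So the ratio of expectations converges, and $\mathbb EW_1(\hat\mu_n,\mu_0)\asymp r$.

Assumption 1(b) excludes atoms. Among distinct points, each is one of the $k$ nearest neighbours of at most $C_dk$ others, by the cone argument of Stone (1977). Changing one marked point therefore changes $W_1(\hat\nu_n,\mu_0)$ by $O(1/n)$. The bounded differences inequality and the Borel–Cantelli lemma show that its deviation from the mean is almost surely $O(\sqrt{\log n/n})=o(r)$. This proves (1), and (2) follows with $\theta=\omega_mf(Z)$. ∎

## C PROOF OF THEOREM B(i)

The spectral measure $\varsigma$ of a covariant function $g$ is defined by $\operatorname{Cov}(g(0),g(x))=\int e^{i\zeta\cdot x}\varsigma(d\zeta)$.

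**Lemma C.1 (Removing an imbalance).** *Let $m\ge3$, $\mathbb Eg=1$, $\operatorname{Var}g\le Q$ and*
$$\varsigma\le A^m\omega_m(2\pi)^{-m}d\zeta.\tag{12}$$
*Then $g-1=\operatorname{div}F$ for a covariant $F$ with the following properties.*

(a) $\mathbb E|F|\le5AQ^{1/2-1/m}/m$.

(b) *Given $A,Q,\varepsilon>0$, there are $\varepsilon'>0$ and $m_0$ such that $m\ge m_0$ and $\mathbb E|g-1|\le\varepsilon'$ imply $\mathbb E|F|\le\varepsilon/m$.*

*Proof.* Since $\omega_m^2\le(2\pi e/m)^m$, we have $\varsigma(B_u)\le\min\{Q,(Aeu/m)^m\}$. Let $P_t=e^{t\Delta}$ and $F=-\int_0^\infty\nabla P_tg\,dt$. This integral converges in $L^2$, its divergence is $g-1$, and
$$\mathbb E|F|^2=\int|\zeta|^{-2}d\varsigma=\int_0^\infty2u^{-3}\varsigma(B_u)\,du\le3(Ae/m)^2Q^{1-2/m}.$$
This is (a).

For (b), split the time integral at $K^2/m^2$. With $G$ standard Gaussian,
$$\nabla P_tg(x)=(2t)^{-1/2}\,\mathbb E_G\big[(g-1)(x+\sqrt{2t}\,G)\,G\big].$$
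Hölder's inequality in each direction gives $|\nabla P_tg|\le Ct^{-1/2}(P_t|g-1|^{3/2})^{2/3}$, with $C$ absolute. The small times thus contribute at most $CK(\varepsilon'Q)^{1/3}/m$ in $L^1$.

The large times contribute $\int e^{-2K^2|\zeta|^2/m^2}|\zeta|^{-2}d\varsigma$ in squared $L^2$ norm. Splitting at $|\zeta|=m/(2Ae)$ bounds this by
$$(2Ae/m)^2\big(3\cdot2^{-m}+Qe^{-K^2/(2A^2e^2)}\big).$$
Choose $K$, then $\varepsilon'$ and $m_0$. ∎

**Lemma C.2.** *Put $g_\rho(y)=\rho^{-m}\nu(B(y,\rho))$. For SMOTE$(k,\infty)$, $g_\rho$ satisfies (12) with $A=3$, and, with $C$ absolute,*
$$\operatorname{Var}g_\rho\le C\rho^{-m}\big(\rho\,m^{-1/2}k^{-1/(2m)}+2^{-m}/k\big).\tag{13}$$
*For an arbitrary rule, $A$ and $\rho^m\operatorname{Var}g_\rho$ are bounded in terms of $k$ alone.*

*Proof.* Let $H$ be the change in $\nu$ when a marked point is added at $0$, and let $\|H\|$ be its total variation. The Poisson Poincaré inequality (Last & Penrose, 2017, Chapter 18) bounds a variance by the integrated mean square of the effect of adding a point. Here it gives
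$$\operatorname{Var}\nu(\psi)\le\mathbb E\int\Big(\int\psi(x+y)H(dy)\Big)^2\mathrm{vol}(dx)\le\mathbb E\|H\|^2\,\mathrm{vol}(\psi^2).\tag{14}$$
So (12) holds whenever $A^m\ge\mathbb E\|H\|^2$, and $\rho^m\operatorname{Var}g_\rho\le\mathbb E\|H\|^2$.

Let $I$ count the bases that acquire $0$ as a neighbour. For each such base $y$, the ball $B(y,|y|)$ holds fewer than $k$ other points. The Mecke formula gives $\mathbb EI=k$. Keeping only the condition on the larger of two balls,
$$\mathbb EI(I-1)\le\int_0^\infty2v\,\mathbb P(\mathrm{Poi}(v)<k)\,dv=k(k+1).$$
For any rule $\|H\|\le1+2I$, which proves the last claim.

For SMOTE$(k,\infty)$, $kH$ is a signed sum of $k+2I$ uniform distributions $u_e$ on segments $e$. Hence $\mathbb E\|H\|^2\le\mathbb E(1+2I/k)^2\le17$, and $A=3$ works. Two balls of radius $\rho$ at distance $t$ meet in $\mathrm{vol}$-measure at most $(\rho^2-t^2/4)_+^{m/2}\le\rho^me^{-mt^2/(8\rho^2)}$. Therefore
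$$\int u_e(B(y,\rho))^2\,\mathrm{vol}(dy)\le\rho^mq_e,\qquad q_e=\min\Big\{1,\frac{6\rho}{\sqrt m\,|e|}\Big\}.$$
By (14) and the triangle inequality, $\operatorname{Var}g_\rho\le\rho^{-m}\,\mathbb E(k^{-1}\sum_e\sqrt{q_e})^2$.

Each of these segments either joins $0$ to some $y\in\eta$ or is dropped by some $y$ in favour of $0$. It then has length at least $|y|$, and each $y$ accounts for at most three segments. So at most $3\eta(B_t)$ segments are shorter than $t$. Take $t=k^{1/(2m)}/2$, for which $\mathbb E\eta(B_t)^2\le2^{1-m}k$. Using $q_e\le1$ for these segments and $q_e\le6\rho/(\sqrt m\,t)$ for the others gives (13). ∎

*Proof of Theorem B(i).* Spreading each unit of mass uniformly over a ball of radius $\rho$ carries $\nu$ to $g_\rho\,\mathrm{vol}$ at cost at most $\rho$. By Lemmas A.2(a), C.1(a) and C.2,
$$c_m(\xi)\le\rho+15(\operatorname{Var}g_\rho)^{1/2-1/m}/m.$$
At $\rho^m=m^{-1/2}$ the variance is bounded by an absolute constant, so $c_m(\xi)^m\le C/\sqrt m$. By (11), $c_m^m\ge1/e$, which gives the first claim. For fixed $m$ and $\rho$, the variance tends to zero as $k\to\infty$. Since $\rho$ is arbitrary, $c_m(\xi)\to0$. ∎

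## D PROOF OF THEOREM B(ii)

Fix $k$ and $N\in\{0,1,\dots,\infty\}$, and let $m\to\infty$. Constants may depend on $k$ and $N$. The argument extends the concentration of Poisson–Voronoi volumes (Alishahi & Sharifitabar, 2008) to the output of SMOTE.

### D.1 Pieces and scores

Write $\nu=\sum_ew_eu_e$, where $u_e$ is uniform on a *piece* $e$.

- For $N<\infty$ the pieces are the atoms, $w_e=1/(N+1)$, and we put $a=1$.
- For $N=\infty$ they are the undirected edges of the $k$-NN graph. Here $w_e=2/k$ for mutual edges and $w_e=1/k$ otherwise, and we put $a=\omega_{m-1}/\omega_m\sim\sqrt{m/2\pi}$.

Define
$$\rho_e=(w_e/a)^{1/m},\qquad v(y,e)=\big(\operatorname{dist}(y,e)/\rho_e\big)^m,\qquad M(y)=\min_ev(y,e).$$
We call $v(y,e)$ the *score*. Note that $\rho_e\to1$ uniformly.

For $Y\in e$, let $\beta_Y$ be the image of $\lambda_e(dt)$ and an independent direction $\Theta$ under
$$y=Y+\rho_et^{1/m}\Theta.\tag{15}$$
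For an atom, $\Theta$ is uniform on the unit sphere and $\lambda_e[0,t]=t$. For an edge, $\Theta$ is uniform on the unit sphere of $e^\perp$ and $\lambda_e[0,t]=(|e|/\rho_e)t^{1-1/m}$. In both cases $v(y,e)=t$. The measure $w_e\int\beta_Y\,u_e(dY)$ is $\mathrm{vol}$ for an atom, and is $\mathrm{vol}$ restricted to the slab over $e$ for an edge. The two caps of $\{v(\cdot,e)\le t\}$ outside that slab have total volume $w_et/a=o(1)$.

Under the Palm law $\mathbb P^\circ$ we add a marked base at $0$, obtaining $\eta^\circ$, draw $Y$ from $\Phi_0$, and let $e^\circ$ be its piece. For translation-invariant $F\ge0$, the Mecke formula gives
$$\mathbb E\sum_ew_eF(\eta,e,0)=\mathbb E^\circ\int F(\eta^\circ,e^\circ,y)\,\mathrm{vol}(dy).\tag{16}$$
The distances from $0$ to its neighbours tend to $1$ in every $L^p$. So the density of $\lambda_{e^\circ}$ tends to $1$ in $L^1(\mathbb P^\circ\otimes dt)$ on bounded intervals.

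Call a piece *long* if it is an edge of length above $2$ or a synthetic atom drawn on such an edge. The other pieces are *short*. Since
$$\mathbb E[(R+10)^m;R>2]\le6^m\,\mathbb E[R^m;R^m>2^m]\to0,$$
with high probability no long piece meets $B_{10}$. This also holds for $\eta^\circ$, because adding a point only decreases the other radii.

### D.2 Scores are asymptotically exponential

**Lemma D.1.** *Under $\mathbb P^\circ$ there is a copy $\eta'$ of $\eta$, independent of $(e^\circ,w_{e^\circ},Y)$, with the following property. Let $\mathcal D$ be the set of weighted pieces that belong to exactly one of $\eta^\circ$ and $\eta'$. Let $y$ be given by (15) for $e^\circ$ and a fixed $t>0$. Let $y_1$ be an independent rotation-invariant vector with $|y_1|\ge1$. Then, in probability,*
$$\min_{e\in\mathcal D\setminus\{e^\circ\}}v(y,e)\to\infty,\qquad\min_{e\in\mathcal D}v(y+y_1,e)\to\infty.$$

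*Proof.* **Step 1: resampling.** Let $S$ be the union of the closed balls of radius $R_0$ about $0$ and its $k$ neighbours. The triple $(e^\circ,w_{e^\circ},Y)$ depends on $\eta$ only through $\eta\cap S$. Given the neighbours of $0$, the process outside $\bar B(0,R_0)$ is still Poisson. So, with $\eta''$ an independent copy, $\eta'=(\eta\setminus S)\cup(\eta''\cap S)$ has the required law and independence.

Since $\mathrm{vol}(S)\le(k+1)R_0^m$, the number of points in which $\eta^\circ$ and $\eta'$ differ is tight as $m\to\infty$. A common base changes its neighbour list only if one of these points, say $x$, is among its neighbours in one configuration. Fewer than $k$ other points of $\eta\setminus S$ are then closer to it than $x$. Given $S$ and $x$, the expected number of such bases is at most
$$\int_0^\infty\mathbb P\big(\mathrm{Poi}((u-\mathrm{vol}(S))_+)<k\big)\,du=\mathrm{vol}(S)+k.$$
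So the number of changed bases is tight, and so is $|\mathcal D|$.

**Step 2: separation.** We claim that
$$\lim_{\delta\to0}\limsup_{m}\ \mathbb P^\circ\Big(\min_{e\in\mathcal D\setminus\{e^\circ\}}\operatorname{dist}(Y,e)\le\delta\Big)=0.\tag{17}$$
With high probability $\eta\cup\eta'$ has no point in $B_{1/2}$. Condition on the positions, which determine the changed bases. By Step 1, it suffices to bound the probability by $C\delta$ for each of their pieces other than $e^\circ$.

Let $N<\infty$. If $Y$ is synthetic, it is uniform on a segment of length at least $1/2$, independently of the other atoms. If $Y=0$, every other atom is either a real point outside $B_{1/2}$ or is uniform on a segment with an endpoint outside $B_{1/2}$. The bound follows in both cases.

Let $N=\infty$. With high probability $|e^\circ|^m\le m$, and the far endpoint of $e^\circ$ is the only point of $(\eta\cup\eta')\cap B_{10}$ within $1/4$ of the line through $e^\circ$. Indeed, the Mecke formula bounds the expected number of offending pairs by $Cma4^{-m}$. So an edge $e\ne e^\circ$ that comes within $\delta$ of $e^\circ$ has length at most $2$ and an endpoint at distance at least $1/4$ from that line.

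Suppose two points of $e^\circ$ at distance $l\ge4\delta$ are within $\delta$ of $e$. Linear extrapolation then puts all of $e$ within $\delta+8\delta/l$ of the line. For small $\delta$ this forces $l\le100\delta$. Since $Y$ is uniform on $e^\circ$, (17) follows.

**Step 3: random directions.** The set $e-Y$ spans a space of dimension at most two, on which the projection of $\Theta$ tends to zero in probability. If $\operatorname{dist}(Y,e)>\delta$, then with high probability
$$\operatorname{dist}(y,e)^2\ge|y-Y|^2+\delta^2/2.$$
As $|y-Y|\to1$, the score diverges. Likewise $y_1$ is asymptotically orthogonal to $\Theta$ and to that space, so $\operatorname{dist}(y+y_1,e)^2\ge2-o_{\mathbb P}(1)$ for every $e\in\mathcal D$. Tightness of $|\mathcal D|$ and (17) finish the proof. ∎

**Lemma D.2.** *For fixed $t,t'\ge0$, uniformly in $|y_1|\ge1$,*
$$\mathbb P\big(M(0)>t,\ M(y_1)>t'\big)\to e^{-t-t'}.$$

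*Proof.* We use the identity behind Chen's (1975) Poisson approximation. By isotropy we may randomise the direction of $y_1$. Let $\mathsf Z$ count the pieces with $v(0,e)\le t$, and let $\mathsf Z'$ count those with $v(y_1,e)\le t'$. By (16), $\mathbb E\mathsf Z\to t$, so $\mathsf Z$ is tight.

Apply (16) to $\mathbb E[\mathsf Z\,\mathbf 1_{\{\mathsf Z=j,\,\mathsf Z'=0\}}]$ with $j\ge1$, and discard the caps. By Lemma D.1, with high probability the count at $y$ is one more than for $\eta'$, and the count at $y+y_1$ equals that for $\eta'$. Since $\eta'$ is stationary and independent of $y$,
$$j\,\mathbb P(\mathsf Z=j,\mathsf Z'=0)=t\,\mathbb P(\mathsf Z=j-1,\mathsf Z'=0)+o(1).$$
Iterating and summing over $j$, tightness gives $\mathbb P(\mathsf Z=\mathsf Z'=0)=e^{-t}\mathbb P(\mathsf Z'=0)+o(1)$. For $t'=0$ we have $\mathsf Z'=0$ almost surely, which gives the one-point limit. Substituting it gives the claim. ∎

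### D.3 The transport constant

With $\gamma$ denoting Euler's constant, we prove that
$$c_m(\xi)=\mathbb E^\circ\rho_{e^\circ}-\frac{\gamma+o(1)}m.\tag{18}$$

**Lower bound.** The function
$$\varphi(y)=\min\Big\{1,\ \min_e\big(\operatorname{dist}(y,e)-\rho_e\big)\Big\}$$
is bounded, covariant and 1-Lipschitz, and $\varphi\le-\rho_e$ on $e$. Lemma A.2(b) gives $c_m(\xi)\ge\mathbb E^\circ\rho_{e^\circ}+\mathbb E\varphi(0)$. Moreover,
$$m\big(\operatorname{dist}(0,e)-\rho_e\big)\ge\rho_e\log v(0,e)\ge\rho_e\log M(0).$$
By (16), $\mathbb P(M(0)\le t)\le C\sqrt t$ for $t\le1$, so the negative part of $\log M(0)$ is uniformly integrable. Lemma D.2 and Fatou's lemma yield
$$\liminf m\,\mathbb E\varphi(0)\ge\int_0^\infty e^{-t}\log t\,dt=-\gamma.$$

**Upper bound: the plan.** Fix $t_0>1$. For $Y$ on a short piece $e$, let $\beta'_Y$ be the restriction of $\beta_Y$ to the points at which $e$ has score at most $t_0$ and a strictly smaller score than every other short piece. On long pieces put $\beta'_Y=0$. Let $b_Y$ be the mass of $\beta'_Y$.

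By Lemmas D.1 and D.2, under $\mathbb P^\circ$ a point (15) of score $t\le t_0$ is retained with probability tending to $e^{-t}$. Two such points with independent directions are at distance tending to $\sqrt2$, so both are retained with probability tending to $e^{-t-t'}$. The first two moments of $b_Y$ therefore show that
$$b_Y\to1-e^{-t_0}\quad\text{in }\mathbb P^\circ\text{-probability}.$$
Whenever $b_Y>1$, reset $\beta'_Y$ and $b_Y$ to zero. This has vanishing probability.

Put $\rho=a^{-1/m}$. Send the unit mass at $Y$ according to $\beta'_Y$, and spread the remaining $1-b_Y$ uniformly on $B(Y,\rho)$. The mean cost satisfies
$$\kappa-\mathbb E^\circ\rho_{e^\circ}\le\mathbb E^\circ\Big[\rho_{e^\circ}\int\big(v(y,e^\circ)^{1/m}-1\big)\beta'_Y(dy)\Big]+\mathbb E^\circ\big[(1-b_Y)(\rho-\rho_{e^\circ})\big].$$
Here $|\rho-\rho_e|\le C/m$ and $\log t\le m(t^{1/m}-1)\le t-1$. On short pieces the density of $\lambda_e$ is at most $C(1+t^{-1/3})$. Dominated convergence gives
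$$\limsup m\big(\kappa-\mathbb E^\circ\rho_{e^\circ}\big)\le\int_0^{t_0}e^{-t}\log t\,dt+Ce^{-t_0}.\tag{19}$$

**Upper bound: the imbalance.** The retained regions of different pieces are disjoint. The image of $\nu$ thus has density $g=\mathbf 1_G+g'$, where $G$ is their union and $0\le g'\le g_\rho$. Both $1-\mathbb P(0\in G)$ and $\mathbb Eg'$ equal $1-\mathbb E^\circ b_Y$. Hence $\mathbb E|g-1|\le2e^{-t_0}+o(1)$.

By Lemma C.2, $g_\rho$ has bounded variance and satisfies (12) with bounded $A$. The difference $g-g_\rho$ is at most $1+g_\rho$ in absolute value and involves short pieces only. For large $m$, its value at $y$ is determined by the marked points within distance $10$ of $y$. Its covariance therefore vanishes beyond distance $20$, and its spectral density is at most $C\,20^m\omega_m(2\pi)^{-m}$.

So $g$ satisfies the hypotheses of Lemma C.1 with $A$ and $Q$ independent of $t_0$ and of large $m$. Combining Lemma A.2(a), Lemma C.1(b) and (19), and then letting $t_0\to\infty$, proves (18).

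**Evaluation.** Since $a^{1/m}\to1$, (18) gives
$$c_m(\xi)^m\sim a^{-1}\exp\big(\mathbb E^\circ\log w_{e^\circ}-\gamma\big).$$
At $N=0$ this says $c_m^m\to e^{-\gamma}$. Hence $\Lambda\sim a\exp(-\mathbb E^\circ\log w_{e^\circ})$, which equals $N+1$ for finite $N$.

For $N=\infty$ it remains to find the probability that $e^\circ$ is mutual, a classical computation (Schilling, 1986). The edge $[0,x]$ is mutual when each of $B(0,|x|)$ and $B(x,|x|)$ holds fewer than $k$ other points. These balls overlap in a fraction at most $(3/4)^{m/2}$ of their volume. With $G_1,G_2$ independent $\mathrm{Gamma}(k,1)$ variables, the probability tends to
$$\frac1k\int_0^\infty\mathbb P(G_1>u)^2du=1-\frac{\mathbb E|G_1-G_2|}{2k}=1-\frac{\Gamma(k+\frac12)}{\sqrt\pi\,k!}=p_k.$$
So $\mathbb E^\circ\log w_{e^\circ}\to p_k\log2-\log k$, which proves (3). ∎

## E PROOF OF THEOREM C

Under Assumption 1, the limit superior in (4) is at most $\Lambda(m,k,\infty)^{-1/m}$ for every $k$, by Theorem A. It is therefore zero by Theorem B(i).

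For the other claims, put
$$r=n^{-1/s},\qquad h=(k/n)^{1/s},\qquad\delta=\mathbb EW_1(\hat\nu_{n,k},\mu_0).$$
The support has covering numbers $O(t^{-s})$ with $s>2$, so dyadic chaining gives $\mathbb EW_1(\hat\mu_n,\mu_0)\le Cr$ (Dudley, 1969). Thus (4) provides $k=k_n$ with $\delta=o(r)$.

Let $\pi$ be the joint law of a uniform base $X$ and a uniform one of its $k$ neighbours $X'$. Put $Y=X+U(X'-X)$, with $U$ uniform on $[0,1]$. The law $\bar\nu$ of $Y$ is $\mathbb E\hat\nu_{n,k}$, so $W_1(\bar\nu,\mu_0)\le\delta$. For a small constant $c_0$,
$$\pi\le h^{-s}\mu_0^{\otimes2},\qquad\pi\ge\tfrac14h^{-s}\mu_0^{\otimes2}\ \text{ on }\{|x-x'|\le c_0h\},\qquad\mathbb P(|X-X'|>Kh)\le CK^{-s}.\tag{20}$$
Indeed, the density of $\pi$ is $(n-1)/k$ times the average probability that a sample point at $x'$ is a neighbour of one at $x$. By Markov's inequality this probability is at least $1-n\mu_0(\bar B(x,|x-x'|))/k$. The tail bound is (8) with $s$ in place of $m$.

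**Step 1: $k$ must grow.** The output lives on $nk$ segments of mean length at most $Ch$. For $\varepsilon\le1$, their $\varepsilon r$-neighbourhood has expected $\mu_0$-mass at most $Ck^{1+1/s}\varepsilon^{s-1}$. So
$$\delta\ge\varepsilon r\,(1-Ck^{1+1/s}\varepsilon^{s-1}).$$
Hence $\delta=o(r)$ forces $k\to\infty$, that is, $r=o(h)$.

**Step 2: simplices lie near the support.** In this step and the next, we assume only that $\delta=o(h)$ along a sequence of pairs $(n,k)$. Choose $\delta_1$ with $\delta\ll\delta_1\ll h$. Put $b=c_0h/2$ and let $\mathcal N$ be a maximal $b/8$-separated subset of the support $E$. Then $|\mathcal N|\asymp h^{-s}$, and the balls $B(z,b)$, $z\in\mathcal N$, have bounded overlap.

Let $m=\lceil s\rceil$ and fix $j=2^q\ge m+2$. Draw $z$ uniformly from $\mathcal N$, and then draw $Z_1,\dots,Z_j$ independently from $\mu_0$ conditioned on $B(z,b/2)$. Mix them in pairs along a binary tree of depth $q$, with independent uniform weights. We claim that the result is within $q\delta_1$ of $E$ with high probability.

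Run a second version of the tree with the same weights. After each mixing, move the output by the kernel of an optimal plan from $\bar\nu$ to $\mu_0$, and discard it if it moves farther than $\delta_1$. We show by induction that, given $z$, the surviving output of each node has a sub-probability law at most $Ch^{-s}\mu_0|_{B(z,b)}$.

The two inputs of a node are independent given $z$. By (20) and the induction hypothesis, their joint law is at most $C'h^{-s}\pi|_{B(z,b)^2}$. The moved output therefore has law at most $C'h^{-s}\mu_0$. If it survives, it lies within $b/2+q\delta_1<b$ of $z$, which closes the induction.

Averaging over $z$ and using bounded overlap, the probability of a discard at a given node is at most $C\delta/\delta_1$. Without discards, the two roots differ by at most $q\delta_1$, and the second lies in $E$. This proves the claim.

The tree weights have an almost everywhere positive density on the simplex, which does not depend on $n$. So the claim also holds for $\sum_iu_iZ_i$ with $u$ uniform on the simplex.

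**Step 3: the support lies near planes.** Let $H_i$ be the distance from $Z_{i+1}$ to the affine hull of $Z_1,\dots,Z_i$. Covering a neighbourhood of that hull by balls gives $\mathbb P(H_i\le\varepsilon h)\le C\varepsilon^{s-i+1}$. So $h/H_i$ is tight for $i\le m$.

Given the $Z_i$, the point $\sum_iu_iZ_i$ falls in a ball of radius $t$ with probability at most $C\prod_{i\le p}(t/H_i)$, for each $p<j$. This follows by integrating over $u_2,\dots,u_{p+1}$, with Jacobian $\prod_{i\le p}H_i$, as in the small-ball estimate of Anonymous (2026). The $q\delta_1$-neighbourhood of $E$ in $B(z,b)$ is covered by $C(h/\delta_1)^s$ balls of radius $C\delta_1$. By Step 2, with high probability,
$$\frac12\le C\Big(\frac h{\delta_1}\Big)^s\prod_{i\le p}\frac{\delta_1}{H_i}\qquad(p=m,\ m+1).$$

The case $p=m$ shows that $(h/\delta_1)^{m-s}$ is bounded, so $s=m$. For non-integer $s$ there is thus no sequence with $\delta=o(h)$, which is the last claim of the theorem.

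The case $p=m+1$ gives $H_{m+1}=O_{\mathbb P}(\delta_1)$. From now on $\delta=o(r)$, and we choose $\delta\ll\delta_1\ll\delta_2\ll r\ll h$. By Fubini's theorem there are deterministic affine $m$-planes $V_z$ such that
$$\sum_{z\in\mathcal N}\mu_0\{x\in B(z,b/2):\operatorname{dist}(x,V_z)>\delta_2\}\to0.\tag{21}$$

**Step 4: segments lie near the planes.** Put $\varepsilon=(\delta_2/r)^{1/2}$ and $\delta_3=6\delta_2/\varepsilon=o(r)$, and fix $K\ge1$. Call $(X,X')$ *$z$-good* if $|X-X'|\le Kh$ and both points are within $\delta_3$ of $V_z$. Then
$$\sum_z\mathbb P\big(Y\in B(z,b/4),\ (X,X')\text{ is not }z\text{-good}\big)\le CK^{-m}+o(1).\tag{22}$$

To see this, let $I_z$ be the interval of $u\in[0,1]$ for which $X+u(X'-X)$ lies in $B(z,b/4)$ and within $2\delta_2$ of $V_z$. By (21) and the optimal coupling of $\bar\nu$ with $\mu_0$,
$$\sum_z\mathbb P(Y\in B(z,b/4),\ U\notin I_z)\to0.$$
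Segments longer than $Kh$ contribute at most $CK^{-m}$, by (20). Each other segment meets at most $CK$ of the balls, so the events $\{U\in I_z,\ |I_z|<\varepsilon\}$ contribute at most $CK\varepsilon$. If $|I_z|\ge\varepsilon$, linear extrapolation puts both endpoints within $\delta_3$ of $V_z$. This proves (22).

**Step 5: the mass is uniform along the planes.** Fix $\psi\in C_c^\infty(\mathbb R^d)$ and unit vectors $e_z$ parallel to $V_z$. We claim that
$$\Sigma:=\sum_z\int_{B(z,b/8)}\big|\mu_{x,r}(\partial_{e_z}\psi)\big|\,\mu_0(dx)\to0.\tag{23}$$
Let $\epsilon_z(x)$ be the sign of $\mu_{x,r}(\partial_{e_z}\psi)$, and put
$$G_z(y)=r^{-m}\int_{B(z,b/8)}\epsilon_z(x)\,\psi\Big(\frac{y-x}r\Big)\mu_0(dx),\qquad F_z=r\,\partial_{e_z}G_z.$$
Both functions are bounded by $C$, are $C/r$-Lipschitz, and vanish off $B(z,b/4)$. By bounded overlap,
$$\Sigma=\sum_z\mu_0(F_z)=\sum_z\mathbb EF_z(Y)+O(\delta/r).$$

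By (22) we may keep only $z$-good pairs in the $z$-th term, at a total cost of $CK^{-m}+o(1)$. Projecting both endpoints onto $V_z$ costs a further $O(\delta_3/r)$ in total. Identify $V_z$ with $\mathbb R^m$, restrict $F_z$ and $G_z$ to it, and define
$$\mathcal A_z(p,v)=\int_0^1F_z(p+uv)\,du.$$

The points within $\delta_3$ of $V_z$ that project into a given cube of side $\delta_3$ have $\mu_0$-mass at most $C\delta_3^m$. Use the upper bound on $\pi$ in (20) and the Lipschitz bound on $\mathcal A_z$. The $z$-th term is then at most
$$Ch^{-m}\iint_{\Omega_z}\big(|\mathcal A_z(p,v)|+\delta_3/r\big)\,dp\,dv,$$
where $\Omega_z=\{|p-z|\le3Kh,\ |v|\le2Kh\}$ has volume at most $C_Kh^{2m}$.

We finish with velocity averaging, as in Golse et al. (1988). By Plancherel's theorem and $|\hat F_z(\zeta)|\le r|\zeta||\hat G_z(\zeta)|$,
$$\begin{aligned}\iint_{|v|\le2Kh}|\mathcal A_z|^2&\le C\int|\hat F_z(\zeta)|^2\int_{|v|\le2Kh}\frac{\sin^2(\zeta\cdot v/2)}{(\zeta\cdot v/2)^2}\,dv\,d\zeta\\&\le C_Kh^{m-1}\int\frac{|\hat F_z(\zeta)|^2}{|\zeta|}\,d\zeta\\&\le C_Kh^{m-1}r\,\|F_z\|_2\|G_z\|_2\ \le\ C_Kh^{2m}\,\frac rh.\end{aligned}$$
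By the Cauchy–Schwarz inequality, the $z$-th term is at most $C_Kh^m(\sqrt{r/h}+\delta_3/r)$. There are $O(h^{-m})$ terms. Letting $n\to\infty$ and then $K\to\infty$ proves (23).

**Step 6: conclusion.** Let $Z\sim\mu_0$, let $z$ be a nearest point of $\mathcal N$, and choose an orthonormal frame parallel to $V_z$. By upper regularity, the pair formed by $\mu_{Z,r}$ and this frame is tight. Consider a subsequential limit, with measure $\mu_\infty$ and frame spanning $V$.

By (21), $Z$ is within $\delta_2=o(r)$ of $V_z$ with high probability. By Fubini's theorem and upper regularity, the expectation of
$$r^{-m}\mu_0\{y\in B(Z,Kr):\operatorname{dist}(y,V_z)>\delta_2\}$$
is at most $CK^m$ times the sum in (21). So $\mu_\infty$ is carried by $V$.

Applying (23) to a countable dense set of $\psi$ shows that $\mu_\infty$ is invariant under translations along $V$. Hence $\mu_\infty=\theta\,\mathrm{vol}_V$, and regularity gives $0<\theta<\infty$.

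This is Assumption 1(b) along the scales $n^{-1/m}$. The ratio of consecutive scales tends to one, so it holds along every sequence $t\to0$. Part (a) follows from lower regularity. ∎
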